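# Exact spline confidence bands for Lipschitz variance functions: how few knots suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise constant spline band of Song and Yang for a conditional variance function. The mean and variance are Lipschitz, the design and the squared errors are nondegenerate, the errors have more than six moments, and the number $N$ of bins is within a factor $\log n$ of $n^{1/3}$. With the Gumbel critical value and $N\asymp n^{1/3}$, coverage tends to zero at every nonconstant variance function. We show that the law of the maximal deviation, bias included, can nevertheless be estimated consistently, uniformly over the class, once $N$ exceeds a large multiple of $(n/\log n)^{1/3}$. This yields asymptotically exact bands of the minimax width order $(\log n/n)^{1/3}$, without bias correction, extra smoothness or self-similarity. Below a smaller, explicit multiple, no estimator of the law is uniformly consistent. At any fixed multiple, none has worst-case error of smaller order than $1/\log\log n$.

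**Keywords:** bias; confidence band; knots; maximal deviation; nonsmooth functional; variance function

**AMS Subject Classification:** 62G08; 62G15; 62C20

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. observations from the model
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2(X),\qquad X\in[0,1].\tag{1}$$
Song and Yang [1] estimated $\sigma^2$ by spline regression of squared residuals, and showed that estimating $m$ has a negligible effect. Building on [2], they asserted that the piecewise constant estimator with about $n^{1/3}$ knots gives an asymptotically exact band of width order $n^{-1/3}(\log n)^{1/2}$. The effect of the mean on estimation rates is now well understood [3,4]. We ask how few knots, and hence how narrow a band, are compatible with exactness.

The obstacle is bias. The maximal studentised deviation fluctuates on the scale $(\log n)^{-1/2}$, so a bias of that many standard errors already changes its law. Critical values are usually computed for the stochastic part alone, by extreme value theory, Gaussian approximation or the bootstrap [5–7], and the bias is made negligible by undersmoothing. See [8] for variance functions. Bias correction [9,10] uses extra smoothness, and the adaptive bands of [11] use self-similarity. Bands that allow for the worst-case bias [12,13] are conservative, while the method of [14] gives up coverage on a fraction of the interval.

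We take a different route. The bias at a given point cannot be estimated accurately enough over a smoothness class (compare [15]). However, the law of the maximal deviation depends on the biases only through a sum over all bins. We show that this sum can be estimated even when the biases are a small multiple of $(\log n)^{1/2}$ standard errors, which is $\log n$ times the classical limit. For Lipschitz variance functions the picture is as follows.

| Calibration | Number of bins | Width | Result |
|---|---|---|---|
| Gumbel | $\gg(n\log n)^{1/3}$ | $\gg n^{-1/3}(\log n)^{2/3}$ | exact |
| Gumbel, as in [1] | $\asymp n^{1/3}$ | $\asymp n^{-1/3}(\log n)^{1/2}$ | coverage $\to0$ unless $\sigma^2$ is constant |
| Section 4 | large multiple of $(n/\log n)^{1/3}$ | $\asymp n^{-1/3}(\log n)^{1/3}$ | uniformly exact |
| any | small multiple of $(n/\log n)^{1/3}$ | | law not uniformly estimable |

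The first two rows express the familiar need to undersmooth. To our knowledge the last two are new. The constants in the construction are too large for practical use, the sharp threshold constant is not determined, and the linear spline band of [1] is not treated.

We estimate a nonsmooth functional by unbiased estimation of an approximating polynomial, and obtain one lower bound by matching moments. Both ideas come from [16,17]. The new difficulty is that each term of our sum involves a supremum over a bin, whose effective dimension grows with $n$. We handle it with the Chebyshev device behind the approximate degree of the OR function [18], in a recursion suggested by quantum maximum finding [19]. The other lower bound uses a sparse mixture, as in [20,21].

Section 2 states the results and Section 3 reduces the problem to one functional. Section 4 constructs the critical value, and Section 5 gives the examples behind the lower bounds. Proofs are collected in the Appendix.

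## 2. Main results

Let $\hat m$ be the piecewise constant least squares fit on $N_1$ equal bins, with residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$. Divide $[0,1]$ again into $N$ equal bins $J_1,\dots,J_N$, containing $n_1,\dots,n_N$ design points. Put
$$\hat\sigma_j^2=\frac1{n_j}\sum_{X_i\in J_j}\hat\varepsilon_i^2,\qquad \hat s_j^2=\frac1{n_j^2}\sum_{X_i\in J_j}(\hat\varepsilon_i^2-\hat\sigma_j^2)^2 .$$
This is the estimator $\hat\sigma^2_{1,1}$ of [1], with its binwise standard error. The band $\hat\sigma_j^2\pm c\hat s_j$, $x\in J_j$, covers $\sigma^2$ exactly when $T_n\le c$, where
$$T_n=\max_j\sup_{x\in J_j}\frac{|\hat\sigma_j^2-\sigma^2(x)|}{\hat s_j},\qquad F_{n,P}(c)=P(T_n\le c).$$
Coverage $1-\alpha$ alone could be obtained by tossing a coin between a very wide band and a degenerate one. We therefore ask for what a consistent bootstrap would deliver, namely a consistent estimator of $F_{n,P}$.

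Fix $L>0$, $A\ge1$ and $\eta\in(1,2]$. We use the following assumptions.

**(A1)** The functions $m$ and $\sigma^2$ are Lipschitz with constant $L$.

**(A2)** The density of $X$ lies between $1/A$ and $A$.

**(A3)** $E(|\varepsilon|^{4+2\eta}|X)\le A$ and $\operatorname{var}(\varepsilon^2|X)\ge1/A$.

**(A4)** The numbers $N$ and $N_1$ are nonrandom and lie in $[n^{1/3}/\log n,\ n^{1/3}\log n]$.

Let $\mathcal P$ be the class of laws satisfying (1) and (A1)–(A3). A law satisfying the assumptions of [1] with $p_1=p_2=1$ belongs to such a class whenever $\operatorname{var}(\varepsilon^2|X)$ is bounded away from zero. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and set
$$t=(2\log N)^{1/2}.$$
The Gumbel critical value $c_n^\circ=t\,d_n(\alpha)$ of [1] satisfies $2N\bar\Phi(c_n^\circ)\to-\log(1-\alpha)$.

**THEOREM 2.1** *Assume* (A4) *and $\liminf Nn^{-1/3}>0$. Fix $P\in\mathcal P$ with nonconstant $\sigma^2$. Then $F_{n,P}(c_n^\circ)\to1-\alpha$ if and only if $N^3/(n\log n)\to\infty$. If $N^3/(n\log n)\to0$, then $F_{n,P}(c_n^\circ)\to0$.*

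The same holds with population standard errors in place of $\hat s_j$. Thus the exactness assertion in [1, Theorem 2.2] fails at the stated number of knots. Our main theorem restores exactness there, and with fewer knots.

**THEOREM 2.2** *Let $\hat F_n$ be the estimator of Section 4, which does not depend on $L,A,\eta$, and let $\hat c_\alpha$ be its $(1-\alpha)$-quantile. There is $K=K(L,A,\eta)$ such that, under* (A4) *and $N^3\log N\ge Kn$, for all $\omega,\alpha\in(0,1)$,*
$$\sup_{P\in\mathcal P}P\{\|\hat F_n-F_{n,P}\|_\infty>\omega\}\to0,$$
$$\sup_{P\in\mathcal P}\Big|P\{\sigma^2(x)\in\hat\sigma_j^2\pm\hat c_\alpha\hat s_j\ \text{ for all }j\text{ and }x\in J_j\}-(1-\alpha)\Big|\to0 .$$
*The maximal width is $O_p\{(N\log N/n)^{1/2}\}$ uniformly over $\mathcal P$. For the smallest admissible $N$ it is $O_p\{(\log n/n)^{1/3}\}$.*

The lower bounds hold already in a simple submodel $\mathcal G$. In it, $X$ is uniform, $m=0$, the errors are conditionally normal, and $\sigma^2$ is $L$-Lipschitz with values in $[1/2,2]$. We have $\mathcal G\subset\mathcal P$ when $A\ge2000$.

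**THEOREM 2.3** (a) *Assume* (A4) *and $\limsup n^{-1}N^3\log N\le L^2/4$. Then no estimator of $F_{n,P}$ is uniformly consistent over $\mathcal G$. Moreover, for every statistic $\hat c$ and every $\omega\in(0,1/2)$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal G}P\{F_{n,P}(\hat c)\notin(\omega,1-\omega)\}\ge1/2 .$$
(b) *Let a band of any form have asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal G$, with $\alpha<1/2$. When $\sigma^2\equiv1$, its maximal width is at least $c_L(\log n/n)^{1/3}$ with probability at least $1-2\alpha-o(1)$, where $c_L>0$ depends only on $L$.*

Part (b) is standard in form and confirms that the width in Theorem 2.2 has the best possible order. The constant in (a) has a meaning. For $\sigma^2$ near one, the worst bias plus the maximal noise is about $L/(2N)+t(2N/n)^{1/2}$, and the minimiser of this expression satisfies $N^3\log N\sim L^2n/4$. So the law cannot be estimated at that optimal number of knots, but can be at a constant multiple of it.

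At any such multiple, convergence is necessarily very slow.

**THEOREM 2.4** *Assume* (A4) *and $N^3\log N=O(n)$. There is $c_0>0$ such that every estimator $\tilde F_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal G}P\{\|\tilde F_n-F_{n,P}\|_\infty\ge c_0/\log\log n\}\ge1/2 .$$

Theorems 2.3(a) and 2.4 apply in particular to every bootstrap.

## 3. Error decomposition

Let $\tilde\sigma_j^2$ be the infeasible bin average of the $\varepsilon_i^2$. Define
$$g_j=E\{\sigma^2(X)|X\in J_j\},\qquad s_j^2=\frac{\operatorname{var}(\varepsilon^2|X\in J_j)}{nP(X\in J_j)}.$$
For $x\in J_j$,
$$\hat\sigma_j^2-\sigma^2(x)=(\hat\sigma_j^2-\tilde\sigma_j^2)+(\tilde\sigma_j^2-g_j)+\{g_j-\sigma^2(x)\}.\tag2$$
The first term is negligible and the second is nearly $N(0,s_j^2)$. The third enters $T_n$ only through
$$a_j^\pm=\sup_{x\in J_j}\pm\{\sigma^2(x)-g_j\}/s_j .$$
By (A2) and (A3), $s_j^2\asymp N/n$ and $s_j^2\ge N/(A^2n)$. Hence
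$$0\le a_j^\pm\le\frac{L}{Ns_j}\le LA\,\delta_nt,\qquad\text{where }\ \delta_n=\Big(\frac{n}{2N^3\log N}\Big)^{1/2}.\tag3$$
The expected number of bins in which the band fails is approximately
$$\Lambda(c)=\sum_{j=1}^N\{\bar\Phi(c-a_j^+)+\bar\Phi(c-a_j^-)\}.$$

**PROPOSITION 3.1** *Under* (A4) *there is $\gamma>0$ such that $\|F_{n,P}-e^{-\Lambda}\|_\infty=O(n^{-\gamma})$, uniformly over those $P\in\mathcal P$ with $\max_{j,\pm}a_j^\pm\le t/2$.*

It therefore suffices to estimate $\Lambda$ with small relative error. The estimate of each summand must be nearly unbiased. Its relative standard deviation, however, may be a small power of $N$, because $N$ summands are averaged.

## 4. Implementation

### 4.1. An analytic substitute for the supremum

Let $d$ be a large absolute integer, fixed in the Appendix, and let $D=d^I$ be the least power of $d$ with $D\ge t^{9/4}$. Consider the $d$-ary tree of depth $I$, with a variable $\theta_v$ at each node $v$ of levels $1,\dots,I$. Write $|\theta|_i$ for the largest $|\theta_v|$ at level $i$. For a leaf $w$, let $u_w$ be the sum of the $\theta_v$ along the path to $w$. For real $\theta$, put $M(\theta)=\max_wu_w$.

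For $c\in[0.9t,1.2t]$, let
$$H_c(z)=\phi(c-z)/(c-z).$$
When $t$ is large, $\log H_c$ is holomorphic on the disc $|z|\le t/2$, with derivative bounded by $2t$. On $[-t/2,t/2]$, $H_c$ is increasing and $H_c(z)/\bar\Phi(c-z)\to1$ uniformly.

**PROPOSITION 4.1** *There are numbers $\omega_t\ge1/t$, tending to zero as $t\to\infty$, with the following property. For large $t$ and every $c\in[0.9t,1.2t]$ there is a function $G_c$, holomorphic on $\{\theta:\sum_i|\theta|_i<t/2\}$ and real for real $\theta$, such that on this domain*
$$|G_c(\theta)/H_c\{M(\theta)\}-1|\le\omega_t\qquad\text{for real }\theta,\tag4$$
$$|G_c(\theta)|\le H_c(0)\exp\Big\{\omega_tt^2+3t\sum_{i=1}^I(d/4)^i|\theta|_i\Big\}\qquad\text{for complex }\theta.\tag5$$

Two features of (5) matter. The weights $(d/4)^i$ are summable against the increments $d^{-i}$ of a Lipschitz function. Also, the constant 3 does not grow as the error in (4) tends to zero.

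### 4.2. The critical value

Put $k=\lceil t^2(\delta_n+\omega_t)^{1/2}\rceil$. If any quantity below is undefined, choose $\hat F_n$ arbitrarily.

*Step 1.* Identify $J_j$ with the root of the tree, and obtain the other nodes by repeated division into $d$ equal intervals. Split the observations in each leaf, in order of their indices, into $k$ groups whose sizes differ by at most one.

*Step 2.* For a leaf $w$, let $S_w^{(r)}$ be the unbiased sample variance of $Y$ in group $r$. For any node $v$, let $S_v^{(r)}$ be the average of the $S_w^{(r)}$ below it, weighted by the leaf counts. With $v^-$ the parent of $v$, put
$$\hat\theta_{j,v}^{(r)}=(S_v^{(r)}-S_{v^-}^{(r)})/\hat s_j .$$

*Step 3.* Expand $G_c(\theta)=\sum_\beta b_\beta\theta^\beta$ at the origin. Let $G_c^{[k]}$ retain the monomials of weight $\sum_v\beta_v\operatorname{level}(v)\le k$. Each has at most $k$ factors. In each monomial of $G_c^{[k]}(\theta)+G_c^{[k]}(-\theta)$, replace the $r$th factor $\theta_v$ by $\hat\theta^{(r)}_{j,v}$. Sum over $j$ to obtain $\hat\Lambda(c)$.

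*Step 4.* Let $\mathcal C$ be the grid of mesh $t^{-2}$ in $[0.9t,1.2t]$ starting at $0.9t$. Set $\hat F_n=0$ below $0.9t$ and $\hat F_n=1$ from $1.2t$ on. In between, set
$$\hat F_n(c)=\max_{c'\in\mathcal C,\ c'\le c}\exp\{-\hat\Lambda(c')_+\}.$$

## 5. Examples

Both examples lie in $\mathcal G$ for large $n$. Write $s=(2N/n)^{1/2}$.

### 5.1. Sparse peaks at the knots

Under the hypothesis of Theorem 2.3(a),
$$h=\min\{ts/2,\ L/(2N)\}=\{1+o(1)\}ts/2 .$$
Let
$$\sigma^2(x)=1+h\sum_{l=1}^{\lfloor N/2\rfloor}\iota_l\,\{1-2|Nx-(2l-1)|\}_+,\tag6$$
where the $\iota_l$ are independent Bernoulli variables with mean $N^{-3/5}$. These peaks are too rare to be detected, yet they determine $T_n$.

### 5.2. Oscillations with matched moments

Under the hypothesis of Theorem 2.4, $Nst$ is bounded. Fix $\lambda\in(0,1/8]$ with $2\pi\lambda Nst\le L$ for all large $n$, and let
$$\sigma^2(x)=1+(sy_j/t)\sin(2\pi Nx),\qquad x\in J_j,\qquad |y_j|\le R=\lambda t^2.\tag7$$
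Here $a_j^\pm$ is essentially $|y_j|/t$. We draw the $y_j$ independently from one of two laws that have many moments in common but give different values of $\Lambda$.

## Appendix

Throughout, $C$ is a generic constant and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-O(n^{-\gamma})$ for some $\gamma>0$, uniformly over $\mathcal P$. Since $\eta>1$, we can fix $\kappa\in(0,1/6)$ with $(1/3-\kappa)(2+\eta)>1$. Put $\tau=n^{1/3-\kappa}$.

### A.1. The law of the maximal deviation

**LEMMA A.1** *Under* (A1)–(A4)*, the following hold with high probability:*

(i) $\max_i\varepsilon_i^2\le\tau$;

(ii) *the count in every bin of either stage, and in every leaf, is $1+O(n^{-1/4})$ times its mean;*

(iii) $\max_j|\hat\sigma_j^2-\tilde\sigma_j^2|=\tilde O(n^{-2/3})$;

(iv) $\max_j|\hat s_j/s_j-1|=\tilde O(n^{-\kappa})$.

*Proof* Statement (i) fails with probability at most $nA\tau^{-2-\eta}$. Statement (ii) follows from Bernstein's inequality, since all the means are $n^{2/3}$ up to logarithmic factors.

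For (iii), let $\psi$ be a nonrandom function bounded by one and supported on a bin. Discarding the terms with $\varepsilon_i^2>\tau$ shifts the mean of $\sum_i\psi(X_i)\varepsilon_i$ by at most $nA\tau^{-3/2-\eta}=O(n^{1/6})$. By Bernstein's inequality and (i), this sum is $\tilde O(n^{1/3})$ with high probability, simultaneously for any $O(n)$ given functions $\psi$.

Let $m^\circ$ equal, on each first-stage bin, the value of $m$ at its left endpoint. Taking bin indicators for $\psi$ shows that $\|\hat m-m^\circ\|_\infty$ and $\|\hat m-m\|_\infty$ are $\tilde O(n^{-1/3})$. Now
$$\hat\sigma_j^2-\tilde\sigma_j^2=\frac1{n_j}\sum_{X_i\in J_j}\big[2\varepsilon_i(m-m^\circ)(X_i)+2\varepsilon_i(m^\circ-\hat m)(X_i)+(m-\hat m)^2(X_i)\big].$$
For the first term use $\psi=1_{J_j}N_1(m-m^\circ)/L$. For the second use the indicators of the $\tilde O(1)$ intersections of $J_j$ with first-stage bins. All three terms are $\tilde O(n^{-2/3})$.

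For (iv), $\varepsilon^41(\varepsilon^2\le\tau)$ is bounded by $\tau^2$ and has conditional variance $O(\tau^2)$. Truncation changes its mean by $O(\tau^{-\eta})$. Bernstein's inequality therefore puts each bin average of $\varepsilon_i^4$ within $\tilde O(\tau n^{-1/3})=\tilde O(n^{-\kappa})$ of its mean, and likewise for $\varepsilon_i^2$. Replacing $\varepsilon_i^2$ by $\hat\varepsilon_i^2$ changes a sample standard deviation by at most $\max_i|\hat\varepsilon_i^2-\varepsilon_i^2|=\tilde O(n^{-1/6})$. Together with (ii) and (A3), this gives (iv). ∎

*Proof of Proposition 3.1* We use the following consequence of [22, Theorem 1]. Let $\xi$ be a sum of independent centred variables, each bounded by $\rho$, with total variance one. Then
$$P(\xi>y)=\bar\Phi(y)\,[1+O\{\rho(1+y)^3\}]\tag8$$
for $y\ge0$, provided $\rho(1+y)^3$ is below an absolute constant.

Condition on the bin labels of the $X_i$, with counts as in Lemma A.1(ii). Let $\xi_j$ be the standardised sum of $\varepsilon_i^21(\varepsilon_i^2\le\tau)$ over $J_j$. The $\xi_j$ are independent, and $\pm\xi_j$ satisfy (8) with $\rho=\tilde O(n^{-\kappa})$. Truncation changes the mean of a summand by $O(\tau^{-1-\eta})=O(n^{-2/3})$ and its variance by $O(\tau^{-\eta})$. Hence (2) and Lemma A.1 give, with high probability,
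$$T_n=\{1+\tilde O(n^{-\kappa})\}T^*+\tilde O(n^{-\kappa}),\qquad T^*=\max_j\max(a_j^+-\xi_j,\ a_j^-+\xi_j).$$

For $c\in[0.8t,1.7t]$, the events $\{a_j^+-\xi_j>c\}$ and $\{a_j^-+\xi_j>c\}$ are disjoint. Each has probability $O\{\bar\Phi(0.3t)\}$, which is polynomially small. By independence and (8), for some $\gamma>0$,
$$P(T^*\le c\mid\text{labels})=\exp[-\{1+O(n^{-\gamma})\}\Lambda(c)].$$
On this range $|(\log\Lambda)'|\le2t$, and $ye^{-y}$ is bounded for $y\ge0$. The claim follows on $[0.9t,1.6t]$. It extends to all $c$ by monotonicity, because $e^{-\Lambda(0.9t)}$ and $\Lambda(1.6t)\le2N\bar\Phi(1.1t)$ are polynomially small. ∎

The proof uses $\hat s_j$ only through Lemma A.1(iv). It therefore applies also to the population standard error whose square is $E\{\operatorname{var}(\varepsilon^2|X)\mid X\in J_j\}/\{nP(X\in J_j)\}=s_j^2\{1+O(N^{-2})\}$.

*Proof of Theorem 2.1* Put $b=(n/N^3)^{1/2}$, which is bounded. By (3), $a_j^\pm\le Cb$. The oscillations of $\sigma^2$ over the bins add up to at least its oscillation over $[0,1]$. So the average of the $2N$ numbers $a_j^\pm$ is at least $b/C$, with $C$ depending on $P$.

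The normal hazard rate at $t+O(1)$ is $t\{1+o(1)\}$. Using Jensen's inequality for the lower bound, we get
$$e^{tb/C}\le\frac{\Lambda(c_n^\circ)}{2N\bar\Phi(c_n^\circ)}\le e^{Ctb}.$$
Since $(tb)^2\asymp n\log n/N^3$, Proposition 3.1 gives all the assertions. ∎

### A.2. Proof of Proposition 4.1

**LEMMA A.2** *For $p,\omega\in(0,1/2]$ there is a polynomial $Q$ of degree at most $Cp^{-1/2}\log\{1/(p\omega)\}$ that is nondecreasing on $[0,1]$ and satisfies $Q(0)=0$, $Q(1)=1$ and $Q(1-p)\le\omega$.*

*Proof* Take $Q'(y)$ proportional to $\mathsf T_l\{y/(1-p)\}^2$, where $\mathsf T_l$ is the Chebyshev polynomial. This square is at most one on $[0,1-p]$ and at least $(1+\sqrt p)^{2l}/4\ge e^{l\sqrt p}/4$ on $[1-p/2,1]$. Thus $Q(1-p)\le8p^{-1}e^{-l\sqrt p}$, and it remains to choose $l$. ∎

The next lemma uses the classical uniqueness argument for Laplace transforms.

**LEMMA A.3** *For every integer $l\ge1$ and every $\omega>0$ there is a finite real linear combination $\Psi_l$ of weighted geometric means $\prod_iy_i^{r_i}$, with $r_i\ge0$ and $\sum_ir_i=1$, such that*
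$$|\Psi_l(y)-\max_iy_i|\le\omega\max_iy_i\qquad\text{for all }y\in(0,\infty)^l .$$

*Proof* By homogeneity it suffices to show that these means, with $0^0=1$, span a dense subspace of $C(\mathcal S)$, where $\mathcal S=\{y\in[0,1]^l:\max_iy_i=1\}$. Let a signed measure $\mu$ annihilate them. For nonempty $S\subset\{1,\dots,l\}$, let $\mathcal S_S$ consist of the points of $\mathcal S$ with support $S$. We show that $\mu$ vanishes on $\mathcal S_S$ by downward induction on $|S|$.

A mean whose exponent $r$ has support $S$ vanishes on $\mathcal S_{S'}$ unless $S'\supset S$. By the induction hypothesis,
$$\int_{\mathcal S_S}\prod_{i\in S}y_i^{r_i}\,d\mu=0 .$$
The integral is holomorphic on $\{\sum_{i\in S}r_i=1,\ \operatorname{Re}r_i>0\}$, so it vanishes there. Take $\operatorname{Re}r_i=1/|S|$ and fix $i_1\in S$. Then the image of $\prod_{i\in S}y_i^{1/|S|}\,\mu|_{\mathcal S_S}$ under $y\mapsto\{\log(y_i/y_{i_1})\}_{i\in S}$ has zero Fourier transform. This map is injective on $\mathcal S_S$, so $\mu$ vanishes on $\mathcal S_S$. The Hahn–Banach theorem finishes the proof. ∎

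*Choice of $d$.* Let $Q$ be given by Lemma A.2 with $p=1/(4d)$ and $\omega=1/2$. Its degree is $q=O(d^{1/2}\log d)$. By Markov's inequality for polynomials, $\Gamma=\max_{[0,1]}Q'$ lies in $[1,2q^2]$. Fix $d$ so large that
$$2q\Gamma^{1/4}\le d^{4/5}\le d/4.\tag9$$

It suffices to prove, for each fixed $\omega\in(0,1/2]$ and all $t\ge t_0(\omega)$, that (4) and (5) can be achieved with $4\omega$ in place of $\omega_t$. We then let $\omega$ decrease sufficiently slowly with $t$. An integer $i_0=i_0(\omega)$ is chosen in Step 3. Constants $C$ in this proof are absolute.

*Step 1: a random leaf that is nearly best.* Let $\zeta$ have density $\mathcal K(y)\propto(\sin y/y)^6$. It is symmetric and has a finite fourth moment. Moreover $\mathcal K$ is entire, with $\int|\mathcal K(y-z)|\,dy\le Ce^{6|z|}$ for complex $z$. For $i>i_0$ put
$$B_i=2\|\zeta\|_4\,(t/\omega)\,(2\Gamma^{1/4})^{i-i_0},\qquad\mathcal K_i(y)=B_i\mathcal K(B_iy).$$

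For each node $v$ of level at least $i_0$, we define a complex measure $\mu_v$ on pairs $(U,w)$, where $U\in\mathbb R$ and $w$ is a leaf below $v$. At a leaf $w$ it is the point mass at $(0,w)$. If $v$ has level $i-1$ and children $v'$, set
$$\nu_v=\frac1d\sum_{v'}\mathcal K_i(\cdot-\theta_{v'})*\mu_{v'},\qquad F_v(y)=\nu_v(U\le y),\qquad d\mu_v=Q'\{F_v(U)\}\,d\nu_v,$$
where the convolution acts on $U$. The map $z\mapsto\mathcal K_i(\cdot-z)$ is entire with values in $L^1$, and the other operations are finite sums of bounded multilinear maps. So $\mu_v$ is an entire function of $\theta$.

Suppose $\theta$ is real. Under $\nu_v$ one picks a child $v'$ uniformly, draws $(U',w)$ from $\mu_{v'}$, and sets $U=U'+\theta_{v'}+\zeta/B_i$. As $F_v$ is continuous, $\mu_v$ is a probability measure, under which $U$ has distribution function $Q\circ F_v$. Also $\mu_v\le\Gamma\nu_v$.

Let $u_{v,w}$ be the sum of the variables strictly below $v$ on the path to $w$, and let $M_v=\max_wu_{v,w}$. We claim that
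$$\mu_v(U\ge M_v)\ge1/2.\tag{10}$$
This is clear at a leaf. If it holds for the children of $v$, then choosing the best child, having $U'\ge M_{v'}$ and having $\zeta\ge0$ together have probability at least $1/(4d)$. Hence $\mu_v(U\ge M_v)\ge1-Q\{1-1/(4d)\}\ge1/2$.

Let $e_i$ be the largest $L^4(\mu_v)$ norm of $U-u_{v,w}$ over nodes of level $i$. Then $e_I=0$ and $e_{i-1}\le\Gamma^{1/4}(e_i+\|\zeta\|_4/B_i)$, so $e_{i_0}\le\omega/(2t)$. By (10) and Markov's inequality, every node $v$ of level $i_0$ satisfies
$$\mu_v(u_{v,w}\ge M_v-\omega/t)\ge\tfrac12-\tfrac1{16}>\tfrac14 .$$
Define $p_\theta(w)=d^{-i_0}\mu_v(\mathbb R\times\{w\})$, where $v$ is the ancestor of $w$ at level $i_0$. For real $\theta$ this is a probability vector, and
$$p_\theta\{w:\ u_w\ge M(\theta)-\omega/t\}\ge d^{-i_0}/4.\tag{11}$$

*Step 2: growth at complex arguments.* Let $\ell_i$ be the largest value of $\log^+\|\mu_v\|$ at level $i$, where $\|\cdot\|$ is total variation. Since $|F_v|\le\|\nu_v\|$, we have $\|\mu_v\|\le C\max(1,\|\nu_v\|)^q$. Thus $\ell_I=0$ and $\ell_{i-1}\le q(\ell_i+6B_i|\theta|_i+C)$. Iterating and using (9) gives
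$$\log^+\sum_w|p_\theta(w)|\le CD^{4/5}+\frac{C_1t}{\omega}\sum_{i>i_0}(d/4)^{i-i_0}|\theta|_i,\tag{12}$$
with $C_1$ absolute.

*Step 3: the top levels.* Let $Q^*(y)=\sum_{l=1}^{q^*}c_ly^l$ be given by Lemma A.2 with $p=d^{-i_0}/4$ and our $\omega$. Its degree satisfies $q^*\le Cd^{i_0/2}\{i_0+\log(1/\omega)\}$. Since $d^{1/2}<d/4$, we can fix $i_0=i_0(\omega)$ such that
$$C_1q^*/\omega\le(d/4)^{i_0}.\tag{13}$$
Take $\Psi_l$ from Lemma A.3 with tolerance $\omega/\sum_l|c_l|$, and define
$$G_c(\theta)=\sum_{l=1}^{q^*}c_l\sum_{w_1,\dots,w_l}p_\theta(w_1)\cdots p_\theta(w_l)\,\Psi_l\{H_c(u_{w_1}),\dots,H_c(u_{w_l})\}.$$
Powers of $H_c$ are defined through $\log H_c$. As $|u_w|\le\sum_i|\theta|_i$, the function $G_c$ is holomorphic on the stated domain.

For real $\theta$, replacing each $\Psi_l$ by the maximum changes $G_c$ by at most $\omega H_c(M)$, where $M=M(\theta)$. Let $F$ be the distribution function of $u_w$ under $p_\theta$. The maximum of $l$ independent draws has distribution function $F^l$, so the modified sum equals $\int H_c\,d(Q^*\circ F)$. By (11), $Q^*\circ F$ is a distribution supported on the values $u_w\le M$, with mass at least $1-\omega$ in $[M-\omega/t,M]$. The integral therefore lies between $(1-\omega)e^{-2\omega}H_c(M)$ and $H_c(M)$. This proves (4) with $4\omega$.

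For complex $\theta$, each weighted geometric mean of the values $H_c(u_w)$ has modulus at most $H_c(0)\exp(2t\sum_i|\theta|_i)$. With (12) and (13), this gives
$$|G_c(\theta)|\le C_\omega H_c(0)\exp\Big\{Cq^*D^{4/5}+3t\sum_i(d/4)^i|\theta|_i\Big\},$$
where $C_\omega$ and $q^*$ depend only on $\omega$. Finally $D^{4/5}=O(t^{9/5})=o(t^2)$, which proves (5). ∎

### A.3. Proof of Theorem 2.2

We have $\delta_n\le(2K)^{-1/2}$. Take $K$ large enough that $\lambda=LA\delta_n\le1/20$ and, for large $n$, $k\le t^2$. We will enlarge $K$ twice more. Condition on the leaf labels of the $X_i$, with counts as in Lemma A.1(ii). The observations are then independent, and those in one leaf are identically distributed.

*The parameters.* For a leaf $w$ let $V_w=\operatorname{var}(Y|X\in w)$. It differs from $E\{\sigma^2(X)|X\in w\}$ by at most $L^2/(ND)^2$. Let $V_v$ be the count-weighted average of the $V_w$ below $v$, and put $\theta_{j,v}=(V_v-V_{v^-})/s_j$. By (A1) and (3), for large $n$,
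$$|\theta_j|_i\le2\lambda t\,d^{1-i}.\tag{14}$$
The path sums are $u_w=(V_w-V_{J_j})/s_j$. Lemma A.1(ii) gives $V_{J_j}-g_j=O(n^{-1/4}/N)$. Therefore
$$M(\pm\theta_j)=a_j^\pm+O(t/D+tn^{-1/4})=a_j^\pm+o(1/t).$$
By (4), uniformly in $c\in[0.9t,1.2t]$,
$$\sum_{j,\pm}G_c(\pm\theta_j)=\{1+o(1)\}\Lambda(c),\qquad\text{and also}\qquad NH_c(0)\le\Lambda(c).\tag{15}$$

*Truncation.* Consider $z\mapsto G_c\{(\pm z^{\operatorname{level}(v)}\theta_{j,v})_v\}$. By (14), $\sum_i2^i|\theta_j|_i\le5\lambda t<t/2$, so this function is holomorphic on $|z|\le2$. By (5), its modulus there is at most $H_c(0)\exp\{(\omega_t+6d\lambda)t^2\}$. Its Taylor polynomial of degree $k$, evaluated at $z=1$, is $G_c^{[k]}(\pm\theta_j)$.

For large $K$ and $n$ we have $\omega_t+6d\lambda\le(\delta_n+\omega_t)^{1/2}/2$. Cauchy's estimate then gives
$$|G_c(\pm\theta_j)-G_c^{[k]}(\pm\theta_j)|\le2^{-k}e^{k/2}H_c(0)=o\{H_c(0)\},\tag{16}$$
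because $k\ge t^{3/2}\to\infty$.

*Variance.* Let $\tilde\theta_j^{(r)}$ and $\tilde\Lambda$ be defined as in Section 4.2, with $s_j$ in place of $\hat s_j$. The vectors $\tilde\theta_j^{(r)}$ are independent over $(j,r)$ and have mean $\theta_j$. So each monomial is estimated without bias, and (15) and (16) give
$$E\tilde\Lambda(c)=\{1+o(1)\}\Lambda(c).\tag{17}$$

If $v$ has level $i$ and contains $n_v$ observations, then $\operatorname{var}S_v^{(r)}\le Ck/n_v\le Ckd^is_j^2$. Hence $\|\tilde\theta_{j,v}^{(r)}\|_2\le\varsigma_i$, where $\varsigma_i=Ctd^{i/2}$. By independence, the estimate of $\theta^\beta$ has $L^2$ norm at most $\varsigma^\beta=\prod_v\varsigma_{\operatorname{level}(v)}^{\beta_v}$.

Consider the polydisc with radius $\rho_i=(4d/B)^i\varsigma_i$ at level $i$. Choose the constant $B>1$, independently of $K$, so that $3\sum_i(d/4)^i\rho_i\le\kappa t/8$. By (5) and Cauchy's estimate,
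$$|b_\beta|\le H_c(0)\,e^{(\omega_t+\kappa/8)t^2}\rho^{-\beta}.$$
For $\beta$ of weight at most $k$, we have $\varsigma^\beta\rho^{-\beta}\le B^k\prod_v(4d)^{-\beta_v\operatorname{level}(v)}$. The sum of this product over all $\beta$ is $\prod_i\{1-(4d)^{-i}\}^{-d^i}\le2$. For large $K$ and $n$, both $B^k$ and $e^{\omega_tt^2}$ are at most $e^{\kappa t^2/8}$. Consequently
$$\sum_{\text{weight}(\beta)\le k}|b_\beta|\,\varsigma^\beta\le H_c(0)e^{\kappa t^2/2}=H_c(0)N^\kappa.\tag{18}$$
By Minkowski's inequality within bins and independence between bins, the standard deviation of $\tilde\Lambda(c)$ is at most $2N^{1/2+\kappa}H_c(0)\le2N^{\kappa-1/2}\Lambda(c)$.

*Studentisation.* On the event of Lemma A.1(iv), passing from $s_j$ to $\hat s_j$ multiplies each estimated monomial by $1+\tilde O(n^{-\kappa})$. By (15) and (18), the absolute values of all the terms of $\tilde\Lambda(c)$ have total expectation at most $2N^\kappa\Lambda(c)$. The factor $n^{-\kappa}N^\kappa$ is polynomially small, and $\mathcal C$ has $O(t^3)$ points. Thus (17), with the inequalities of Chebyshev and Markov, shows that
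$$\max_{c\in\mathcal C}|\hat\Lambda(c)/\Lambda(c)-1|\to0$$
in probability, uniformly over $\mathcal P$.

*Conclusion.* We have $\Lambda(0.9t)\to\infty$ and $\Lambda(1.2t)\to0$, and $\log\Lambda$ varies by $O(1/t)$ between neighbouring grid points. Hence $\|\hat F_n-e^{-\Lambda}\|_\infty\to0$ in probability, uniformly over $\mathcal P$. Proposition 3.1 gives the first assertion.

The distribution function $e^{-\Lambda}$ is continuous and strictly increasing on $[0.9t,1.2t]$. For small $\omega>0$, let $c_\pm$ solve $e^{-\Lambda(c_\pm)}=1-\alpha\pm\omega$. With probability tending uniformly to one, $c_-\le\hat c_\alpha\le c_+$. As $c_\pm$ are nonrandom, Proposition 3.1 puts $P(T_n\le\hat c_\alpha)$ within $\omega+o(1)$ of $1-\alpha$. The width bound follows from $\hat c_\alpha\le1.2t$ and Lemma A.1(iv). ∎

### A.4. The lower bounds

Let $P_0\in\mathcal G$ have $\sigma^2\equiv1$. Let $\mathcal L_g$ be the likelihood ratio of one observation with variance function $1+g$, relative to $P_0$. For $|g|,|g'|\le1/2$, a Gaussian integral gives
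$$E_0\mathcal L_g\mathcal L_{g'}=\int_0^1\{1-g(x)g'(x)\}^{-1/2}dx.\tag{19}$$

*Proof of Theorem 2.3* Let $\bar P$ be the law of the sample under the prior (6). Each peak has squared $L^2$ norm $h^2/(3N)$, and $nh^2/(6N)=\{1/6+o(1)\}\log N$. Two independent draws from the prior share a binomial number of peaks, with parameters $\lfloor N/2\rfloor$ and $N^{-6/5}$. By (19),
$$1+\chi^2(\bar P,P_0^n)\le\{1+N^{-6/5}N^{1/6+o(1)}\}^{N/2}\to1 .$$
So the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

Put $c^*=1.005t$. Under $P_0$, $\Lambda(c^*)=2N\bar\Phi(c^*)\to0$.

With prior probability tending to one, (6) has at least $N^{2/5}/3$ peaks. A bin adjacent to a peak has $g_j=1+h/4$, $\sup\sigma^2=1+h$ and $s_j\sim s$. Thus $a_j^+\sim3t/8$ and $a_j^-\sim t/8$ there, while $a_j^\pm=0$ in the other bins. Since $0.63^2<0.4$,
$$\Lambda(c^*)\ge\tfrac13N^{2/5}\,\bar\Phi[\{0.63+o(1)\}t]\to\infty .$$

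By Proposition 3.1, $F_{n,P}(c^*)\to1$ for $P=P_0$, while $F_{n,P}(c^*)\to0$ uniformly over these alternatives. This rules out a uniformly consistent estimator. Moreover,
$$P_0^n(\hat c>c^*)+\bar P(\hat c\le c^*)\to1 .$$
On the first event $F_{n,P_0}(\hat c)>1-\omega$ for large $n$. On the second, $F_{n,P}(\hat c)<\omega$ for the above alternatives. This proves (a).

For (b), choose $N$ with $N^3\log N\sim L^2n/4$, so that $h\asymp(\log n/n)^{1/3}$. With $\bar P$-probability at least $1-\alpha-o(1)$, the upper limit of the band reaches $1+h$ at some knot. The same is then true under $P_0^n$. Intersecting this event with coverage of the constant function one proves (b). ∎

*Proof of Theorem 2.4* Use the family (7). Define $c$ by $2N\bar\Phi(c)=1$, so that $c\sim t$, and put
$$\psi(y)=\bar\Phi(c-|y|/t)/\bar\Phi(c),\qquad|y|\le R .$$
The normal hazard rate at $z>0$ lies in $[z,z+1/z]$. Hence $e^{|y|/2}\le\psi(y)\le e^{2|y|}$ for large $n$. In (7) we have $g_j=1$ and $s_j=s\{1+\tilde O(n^{-2/3})\}$. Proposition 3.1 gives, for some $\gamma>0$,
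$$F_{n,P}(c)=\exp\Big\{-N^{-1}\sum_j\psi(y_j)\Big\}+O(n^{-\gamma}).\tag{20}$$

*Step 1: polynomial approximation of $\psi$.* Let $l=\lceil3t^2\rceil=O(R)$ and $\rho=1/\log R$. Let $\omega^*>0$ be the least value of $\sup_{[-R,R]}|p/\psi-1|$ over real polynomials $p$ of degree at most $l$. We claim that $\omega^*\ge\rho/C$.

We may assume $\omega^*\le\rho$. Let $p$ be a minimiser, and put $r(z)=\{p(z)-1\}/(z+i\omega^*)$. On $[-R,R]$,
$$|p(y)-1|\le(2|y|+\omega^*)e^{2|y|},\qquad\text{so}\qquad|r(y)|\le3e^{2|y|}.$$
For real $|y|>R$, the extremal property of Chebyshev polynomials gives $|r(y)|\le3e^{2R}(2|y|/R)^l$.

The rational function $r$ has no pole in the closed upper half-plane. So $\log|r|$ is bounded there by the Poisson integral of its boundary values. For $|z|\le1$ and $|y|\ge2$, the Poisson kernel is at most $C\operatorname{Im}z/y^2$. It follows that
$$\log|r(z)|\le C+C\operatorname{Im}z\,\log R,\qquad|z|\le1,\ \operatorname{Im}z\ge0 .$$
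As $p$ is real, $|p(z)-1|\le C\rho$ on the whole disc $|z|\le\rho$. For $0<y\le\rho/2$, the bound $\psi(y)\ge1+y/2$ and Cauchy's estimate give
$$y-C\omega^*\le p(y)+p(-y)-2p(0)\le Cy^2/\rho .$$
Taking $y$ to be a small multiple of $\rho$ proves the claim.

*Step 2: two priors.* By the Hahn–Banach theorem there is a signed measure $\Delta=\Delta_+-\Delta_-$ on $[-R,R]$ that annihilates polynomials of degree at most $l$ and satisfies $\int\psi\,d|\Delta|=1$ and $\int\psi\,d\Delta=\omega^*$. The measures $\Delta_\pm$ have equal mass, at most one. Add the same atom at zero to both to obtain probability measures $\Pi_\pm$. The means $\int\psi\,d\Pi_\pm$ lie in $[1,2]$ and differ by $\omega^*$.

Draw the $y_j$ independently from $\Pi_+$, or independently from $\Pi_-$. The average in (20) has variance at most $2e^{2R}/N\le2N^{-1/2}$. So under the two priors, $F_{n,P}(c)$ concentrates at a polynomial rate around two values that differ by at least $e^{-2}\omega^*\ge1/(C\log\log n)$.

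*Step 3: the mixtures are indistinguishable.* Give the statistician a Poisson number of observations with mean $2n$. This number is at least $n$ with probability tending to one, and the bins become independent. By (19), the likelihood ratios of one bin at parameters $y$ and $y'$ have inner product $W(yy')$ under $P_0$, where
$$W(z)=\exp\Big(2n\int_{J_1}\big[\{1-zs^2t^{-2}\sin^2(2\pi Nx)\}^{-1/2}-1\big]dx\Big)=\sum_{i\ge0}W_iz^i,\qquad W_i\ge0 .$$
The squared $L^2(P_0)$ distance between the two mixture likelihood ratios of one bin is therefore
$$\sum_{i>l}W_i\Big(\int y^i\,d\Delta\Big)^2\le2^{-l}W(2R^2)=2^{-l}e^{\{2+o(1)\}\lambda^2t^2}\le N^{-4}.$$
The total variation distance over all $N$ bins is thus at most $N^{-1}$. Hence, under one of the two priors, $\tilde F_n(c)$ misses $F_{n,P}(c)$ by at least $e^{-2}\omega^*/3$ with probability at least $1/2-o(1)$. ∎
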